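# Interdicting facilities in planar networks with an almost optimal budget

Claude

*Autonomous unpublished manuscript*

**Abstract**
An interdictor removes edges from a network so that as many customers as possible lose their connection to every facility. Fröhlich and Ruzika solved this problem on trees and asked about more general graphs. We treat undirected planar networks with any number of facilities and arbitrary nonnegative edge costs and customer weights. For every fixed $\varepsilon>0$, a polynomial-time algorithm spends at most $(1+\varepsilon)r$ and disconnects at least as much weight as the best strategy with budget $r$. Hence the problem of disconnecting a prescribed weight at minimum cost has a polynomial-time approximation scheme on these networks. The best ratios known to us were 2 for one facility and $\mathcal O(\log n)$ for many. The algorithm guesses a constant number of edges and nodes of an optimal solution and then interpolates between two parametric minimum cuts. The method also gives an approximation scheme for minimum $b$-balanced cuts in planar graphs, for every fixed $b<1/2$, without relaxing the balance constraint.

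**Keywords** Network interdiction · Network location · Planar graphs · Approximation scheme · Balanced cuts

**Mathematics Subject Classification** 90C27 · 90B80 · 68W25 · 05C10

## 1 Introduction

A facility is useful only to customers who can reach it. A basic measure of the vulnerability of a location plan is therefore the effort needed to separate a given amount of demand from all facilities. Fröhlich and Ruzika (2022) studied the corresponding interdiction problem: given facilities $S$ and a budget $r$, remove $r$ edges so that as many nodes as possible have no path to $S$. They gave a polynomial-time algorithm for trees and named the transfer to other graph classes as a direction for research.

In this article, we consider planar networks, the usual model for roads, pipelines and waterways. Edges have removal costs, customers have weights, and facilities may lie anywhere. Planar graphs can have large treewidth, and the disconnected area can have many components, each with many holes around facilities. So neither dynamic programming over small separators nor the search for one cycle in the dual graph applies directly.

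Identifying all facilities turns the problem into the *minimum-size bounded-capacity cut* problem of Hayrapetyan et al. (2005). They prove NP-hardness on general graphs, give a bicriteria algorithm that loses constant factors in both budget and objective, and treat bounded treewidth by dynamic programming. If nothing may be lost in the objective, the tree distributions of Räcke (2008) give an $\mathcal O(\log n)$ factor in the budget. For one source and a quota of terminals to be separated from it, Duan (2026) obtains the factor 2 on planar graphs. This does not extend to many facilities by identifying them, since identification destroys planarity. Gutowski et al. (2026) study attacks on nodes and solve the attacker's problem on interval graphs and graphs of bounded treewidth. For the related flow interdiction problem, Phillips (1993) and Zenklusen (2010) give pseudo-polynomial algorithms on planar networks with one source and one sink. Zenklusen also shows that the case of many sources and sinks contains the planar densest $k$-subgraph problem.

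Duan's factor 2 comes from balanced cuts. A cut is *$b$-balanced* if each side holds at least a $b$-fraction of the total weight. For planar graphs with unary weights and $b\le1/3$, Garg et al. (1999) approximate the cheapest such cut within a factor of 2. Fox et al. (2015) achieve the factor $1+\varepsilon$, but they may miss the required balance by an $\varepsilon$-fraction of the total weight. In our setting, such an error can exceed everything that an optimal attack disconnects.

Our contribution is an algorithm that loses nothing in the objective and only a factor $1+\varepsilon$ in the budget. It applies to edge removal in undirected planar networks with any number of facilities. Its running time is $n^{\mathcal O(\varepsilon^{-1}\log(2/\varepsilon))}$ times a polynomial in the input length. It yields polynomial-time approximation schemes for the cheapest attack that disconnects a prescribed weight, and for planar $b$-balanced cuts with fixed $b<1/2$. To our knowledge, no polynomial-time ratio below 2 was known for either problem. We do not obtain an approximation ratio for the disconnected weight when the budget may not be exceeded at all.

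Several ingredients are classical. We use the shifting technique of Baker (1994) in the dual form of Klein (2008), and fundamental-cycle separators as in Lipton and Tarjan (1979). Guessing the few places where an optimal curve crosses a decomposition appears in Abrahamsen et al. (2018) and Cohen-Addad et al. (2021). Enumerating a few expensive elements goes back to Sahni (1975). Lagrangian cuts are used by Burch et al. (2003) and Hayrapetyan et al. (2005), and Berger et al. (2011) patch two Lagrangian optima for budgeted matching. The new step is to show that, after a constant number of guesses, two nested Lagrangian optima of a planar cut problem can be interpolated at small cost. This holds however far the larger one exceeds the budget.

Section 2 states the problems. Section 3 develops the algorithm and its application to balanced cuts. Section 4 lists open questions.

## 2 Definitions and problem setup

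Let $G=(V,E)$ be an undirected planar graph with $n$ nodes, costs $c:E\to\mathbb Z_{\ge0}$ and weights $w:V\to\mathbb Z_{\ge0}$, all encoded in binary. Functions are extended to sets by summation. Given facilities $S\subseteq V$ and a strategy $R\subseteq E$, a node is *non-reachable* if it has no path to $S$ in $G\setminus R$. Let $f(R)$ be the weight of the non-reachable nodes.

**Problem 1**

Input: A planar network $(G,c,w)$, facilities $S$, a rational budget $r>0$

Task: Find $R\subseteq E$ with $c(R)\le r$ that maximizes $f(R)$.

The problem of Fröhlich and Ruzika (2022) is the case of a tree with unit costs and weights. Exchanging the objective and the constraint gives the following version.

**Problem 2**

Input: A planar network $(G,c,w)$, facilities $S$, a target $K\le w(V\setminus S)$

Task: Find $R\subseteq E$ with $f(R)\ge K$ that minimizes $c(R)$.

For $U\subseteq V$, let $\delta(U)$ be the set of edges with exactly one end in $U$, and put $\operatorname{cut}(U):=c(\delta(U))$. If $U$ is the set of nodes that $R$ makes non-reachable, then $\delta(U)\subseteq R$. Conversely, removing $\delta(U)$ makes any set $U\subseteq V\setminus S$ non-reachable. We may thus work with node sets. It is convenient to allow some nodes to be forced into $U$.

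**Problem 3**

Input: A planar network $(G,c,w)$, disjoint sets $A,S\subseteq V$, a rational budget $r>0$

Task: Find $U$ with $A\subseteq U\subseteq V\setminus S$ and $\operatorname{cut}(U)\le r$ that maximizes $w(U)$.

Writing $E(X,X')$ for the edges between disjoint sets $X$ and $X'$, we have

$$\operatorname{cut}(U)+\operatorname{cut}(U')=\operatorname{cut}(U\cup U')+\operatorname{cut}(U\cap U')+2c\big(E(U\setminus U',U'\setminus U)\big).\tag{1}$$

Deleting loops, merging parallel edges and adding edges of cost zero leave $\operatorname{cut}$ unchanged. We therefore assume that $G$ is simple, connected and embedded in the plane, with $n\ge2$. The dual graph $G^*$ has a node for every face. For every $e\in E$, it has an edge $e^*$ joining the faces on the two *sides* of $e$. We use two standard facts.

* **(D1)** If a set of faces and its complement are nonempty and both connected in $G^*$, then the edges of $G$ separating them form a cycle.
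* **(D2)** If $T^*$ is a spanning tree of $G^*$, then $T=\{e\mid e^*\notin T^*\}$ is a spanning tree of $G$. For $e\in T$, the fundamental cut of $e$ with respect to $T$ is dual to the fundamental cycle of $e^*$ with respect to $T^*$.

## 3 Algorithmic approach

For any $\lambda>0$, one minimum cut computation minimizes $\operatorname{cut}(U)-\lambda w(U)$. On its own, this relaxation can be very weak.

***Example 1*** Take an $m\times m$ grid of customers with unit costs and weights. Attach pendant facilities along the boundary until every customer has degree four. Every set $U$ of customers satisfies $\operatorname{cut}(U)\ge4\sqrt{|U|}$, with equality for squares. Hence the budget $4k$, with $0<k<m$, disconnects exactly $k^2$ customers at best. Yet for every $\lambda$, the only possible minimizers are the empty set and the entire grid.

We restrict the family of admissible sets until such gaps can be bridged cheaply. Fix an integer $N\ge1$, to be chosen later, and put

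$$\rho:=r/N.$$

### 3.1 Layers and pieces

Give the dual edge $e^*$ the length $\min\{c(e),\rho\}$. Fix a face $o$. Let $d(g)$ be the distance of face $g$ from $o$, and let $T^*$ be a shortest-path tree rooted at $o$. The *root path* of a face is its path to $o$ in $T^*$. A dual path *crosses* $e$ if it contains $e^*$.

**Definition 1** For an *offset* $a\in(0,\rho]$, the *level* of a face $g$ is the number of integers $i\ge0$ with $a+i\rho\le d(g)$. Let $E_a$ be the set of edges whose two sides have different levels.

The face $o$ has level 0, and levels do not increase along a root path towards $o$. The distances of two faces of equal level differ by less than $\rho$. There are $\mathcal O(n)$ levels.

**Lemma 1** *One can compute a list of $\mathcal O(n)$ offsets such that every $U\subseteq V$ with $\operatorname{cut}(U)\le r$ satisfies $|\delta(U)\cap E_a|\le N$ for some offset $a$ in the list.*

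***Proof*** Choose $a$ uniformly from $(0,\rho]$. The distances of the two sides of $e$ differ by at most $c(e)$, so $e\in E_a$ with probability at most $c(e)/\rho$. The expected size of $\delta(U)\cap E_a$ is thus at most $N$. The residues $d(g)\bmod\rho$ divide $(0,\rho]$ into $\mathcal O(n)$ half-open intervals on which all levels are constant. We list their right endpoints. □

For the rest of this subsection, the offset is fixed.

**Definition 2** A *region of level $i$* is a connected component $D$ of the subgraph of $G^*$ induced by the faces of level at least $i$. Its *interior* $\operatorname{int}(D)$ consists of the nodes of $G$ whose incident faces all belong to $D$. Its *ring* consists of the edges with exactly one side in $D$.

The only region of level 0 has interior $V$ and an empty ring.

**Lemma 2** *Let $D$ be a region.*

*(i) The ring of $D$ is empty or is a cycle contained in $E_a$.*

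*(ii) A node incident with a face of $D$ lies in $\operatorname{int}(D)$ or on the ring of $D$. In particular, every edge of $\delta(\operatorname{int}(D))$ has an end on the ring.*

***Proof*** (i) Let $D$ have level $i\ge1$. The faces of level less than $i$ are connected through their root paths, and every region of level $i$ is adjacent to one of them. So the complement of $D$ is connected, and (D1) applies. A ring edge has one side of level at least $i$ and one of level less than $i$.

(ii) If the faces around a node lie partly inside and partly outside $D$, some edge at this node has exactly one side in $D$. An edge at a node of $\operatorname{int}(D)$ has both sides in $D$, which gives the last claim. □

Next, we cut a set of prescribed size out of the graph. Size is measured by an arbitrary function $\mu:V\to\mathbb Q_{\ge0}$.

**Lemma 3** *Let $\theta>0$, and suppose that $\mu(v)\le\theta\le\mu(V)$ for all $v$. In polynomial time, one can find a set $Y_0$ with $\theta\le\mu(Y_0)\le2\theta$, a node $x$ and faces $g_1,g_2$ such that every edge of $\delta(Y_0)$ is incident with $x$ or is crossed by the root path of $g_1$ or $g_2$.*

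***Proof*** Root the tree $T$ of (D2) anywhere. Let $x$ be a deepest node whose subtree has size at least $\theta$. List the subtrees $B_1,\dots,B_k$ of its children in the cyclic order around $x$, starting after the parent edge if there is one. Each has size less than $\theta$. Take the least $j\ge0$ for which $Y_0:=\{x\}\cup B_1\cup\dots\cup B_j$ has size at least $\theta$. Then $\mu(Y_0)\le2\theta$. If $j=0$, any two faces will do.

Otherwise, split $x$ into nodes $x',x''$ joined by a new edge $e_0$. The node $x'$ receives the consecutive edges at $x$ from the tree edge leading to $B_1$ through the tree edge leading to $B_j$. The node $x''$ receives the others. The resulting plane graph has the same faces, and $T+e_0$ is the spanning tree complementary to $T^*$.

One shore of the fundamental cut of $e_0$ is $\{x'\}\cup B_1\cup\dots\cup B_j$. So this cut contains every edge of $\delta(Y_0)$ not incident with $x$. By (D2), these edges are crossed by the path in $T^*$ between the sides $g_1,g_2$ of $e_0$. That path lies in the union of their root paths. □

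Root paths may be long. We now confine them to one level, at the price of using a few rings as part of the boundary.

**Definition 3** A *piece* is a set $Y\subseteq V$ together with a set $X(Y)\subseteq V$ of *anchors* such that

1. $X(Y)$ is the union of at most one single node and the node sets of at most three rings, and
2. the edges of $\delta(Y)$ with no end in $X(Y)$ lie outside $E_a$ and have total cost at most $2\rho$.

In particular, $V$ is a piece without anchors.

**Lemma 4** *Let $\theta>0$, and suppose that $\mu(v)\le\theta\le\mu(V)$ for all $v$. A piece $Y$ with $\theta\le\mu(Y)\le6\theta$ can be found in polynomial time.*

***Proof*** Among the regions whose interior has size at least $\theta$, choose one, $D$, of maximum level $i$. The region of level 0 is a candidate. If $\mu(\operatorname{int}(D))<3\theta$, take $Y=\operatorname{int}(D)$, anchored at the ring of $D$.

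Otherwise, set $\mu$ to zero outside $\operatorname{int}(D)$ and apply Lemma 3 with parameter $3\theta$. This gives $Y_0,x,g_1,g_2$ with $3\theta\le\mu(Y_0\cap\operatorname{int}(D))\le6\theta$. For $j=1,2$, let $D_j$ be the region of level $i+1$ containing $g_j$. If there is none, let $D_j$, its interior and its ring be empty. Put

$$Y:=\big(Y_0\cap\operatorname{int}(D)\big)\setminus\big(\operatorname{int}(D_1)\cup\operatorname{int}(D_2)\big).$$

The anchors are $x$ and the nodes on the rings of $D,D_1,D_2$. By the choice of $i$, each $\operatorname{int}(D_j)$ has size less than $\theta$. Hence $\theta\le\mu(Y)\le6\theta$.

Let $e=uv$ be an edge with $u\in Y$ and $v\notin Y$, neither of which is an anchor. By Lemma 2(ii), $e$ leaves none of the three interiors. So $e\in\delta(Y_0)$, and $e$ is crossed by the root path of some $g_j$. As $u\in\operatorname{int}(D)$, both sides of $e$ have level at least $i$.

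Suppose that a side $g$ of $e$ has level greater than $i$. Then so do all faces between $g$ and $g_j$ on the root path, and thus $g\in D_j$. Since $u\notin\operatorname{int}(D_j)$, Lemma 2(ii) puts $u$ on the ring of $D_j$, a contradiction.

Thus both sides of $e$ have level $i$, and $e\notin E_a$. On each root path, the edges with both ends at level $i$ form a subpath of length less than $\rho$. On this subpath, lengths equal costs. The two subpaths therefore cross edges of total cost at most $2\rho$. □

A logarithmic number of pieces suffices to match a prescribed size closely. Put $q:=1+6\ln N$.

**Lemma 5** *Suppose that $\mu(v)\le\rho$ for all $v$, and let $0\le\tau\le\min\{r,\mu(V)\}$. In polynomial time, one can find at most $q$ pieces whose union $Y$ satisfies $\tau\le\mu(Y)\le\tau+36\rho$.*

***Proof*** Start with $Y=\emptyset$. Throughout, let $\Delta:=\tau-\mu(Y)$, and let $\mu'$ be $\mu$ set to zero on $Y$. Then $\mu'(V)\ge\Delta$.

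While $\Delta\ge6\rho$, apply Lemma 4 to $\mu'$ with $\theta=\Delta/6$ and add the piece to $Y$. The new value of $\Delta$ lies between 0 and $5/6$ of the old one. Initially $\Delta\le N\rho$, so there are at most $\log_{6/5}N\le6\ln N$ rounds.

Now $0\le\Delta<6\rho$. If $\mu'(V)\ge6\rho$, add one more piece, found with $\theta=6\rho$. Otherwise, add the piece $V$. In both cases $\tau\le\mu(Y)\le\tau+36\rho$. □

### 3.2 Restricting the interdictor's choice

The edges at the anchors may be arbitrarily expensive. We will avoid paying for them by adding the relevant anchors to the solution. The following restriction makes this cheap.

**Definition 4** A *guess* consists of

1. an offset $a$ from the list of Lemma 1,
2. a set $Q\subseteq E_a$ of at most $N$ edges, each with one end declared *inner* and the other *outer*, and
3. a set $P$ of at most $N$ nodes.

The *blocks* of the guess are the connected components of $(V,E_a\setminus Q)$.

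There are $n^{\mathcal O(N)}$ guesses. For a given guess, let $\mathcal A$ be the family of all unions of blocks that contain $A$ and the inner ends, and avoid $S$ and the outer ends. For $P'\subseteq V$, define

$$\varphi(P'):=\min\{\operatorname{cut}(U)\mid P'\subseteq U\in\mathcal A\},$$

where $\min\emptyset=\infty$. After contracting the blocks, this is a minimum cut problem. We call the guess *valid* if $\varphi(P)\le r$. For a valid guess, put

$$L:=\{v\in V\mid\varphi(P\cup\{v\})\le\varphi(P)+\rho\},\qquad\mathcal L:=\{U\in\mathcal A\mid P\subseteq U\subseteq L\}.$$

Any set attaining $\varphi(P)$ belongs to $\mathcal L$. The family $\mathcal L$ is obtained by forcing some blocks in, forcing some out, and leaving the rest optional. In particular, it is closed under union and intersection. We call a node *free* if it lies in some but not all members of $\mathcal L$.

**Lemma 6** *Every feasible solution $U^*$ of Problem 3 belongs to $\mathcal L$ for some valid guess.*

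***Proof*** Choose $a$ by Lemma 1, let $Q=\delta(U^*)\cap E_a$, and declare the ends in $U^*$ inner. Then $U^*\in\mathcal A$.

Start with $P=\emptyset$. While some $v\in U^*$ has $\varphi(P\cup\{v\})>\varphi(P)+\rho$, add it to $P$. Since $P\subseteq U^*$, we always have $0\le\varphi(P)\le r$. The process therefore stops after at most $N$ steps, and then $P\subseteq U^*\subseteq L$. □

**Lemma 7** *For every valid guess, the following holds.*

*(i) For each $v\in L$, one can compute a set $C_v\in\mathcal L$ containing $v$ such that $\operatorname{cut}(U\cup C_v)\le\operatorname{cut}(U)+\rho$ for all $U\in\mathcal L$.*

*(ii) The free nodes on any one ring lie in a single block.*

***Proof*** (i) Let $C_v$ attain $\varphi(P\cup\{v\})$. Each $u\in C_v$ satisfies $\varphi(P\cup\{u\})\le\operatorname{cut}(C_v)\le\varphi(P)+\rho$. Hence $C_v\in\mathcal L$. For $U\in\mathcal L$, the set $U\cap C_v$ belongs to $\mathcal A$ and contains $P$, so $\operatorname{cut}(U\cap C_v)\ge\varphi(P)$. By (1),

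$$\operatorname{cut}(U\cup C_v)\le\operatorname{cut}(U)+\operatorname{cut}(C_v)-\operatorname{cut}(U\cap C_v)\le\operatorname{cut}(U)+\rho.$$

(ii) By Lemma 2(i), a ring without an edge of $Q$ lies in one block. On any other ring, every node shares its block with an end of an edge of $Q$, and is therefore not free. □

### 3.3 Interpolating between two parametric cuts

We can now solve the problem restricted to $\mathcal L$ with a small excess in the budget.

**Lemma 8** *For every valid guess, one can find in polynomial time a set $U\in\mathcal L$ with*

$$\operatorname{cut}(U)\le r+(36+12q)\rho\qquad\text{and}\qquad w(U)\ge\max\{w(U')\mid U'\in\mathcal L,\ \operatorname{cut}(U')\le r\}.$$

***Proof*** *Step 1: two nested minimizers.* For $\lambda>0$, consider the minimizers of $\operatorname{cut}(U)-\lambda w(U)$ over $\mathcal L$. By (1), they are closed under union and intersection. For small $\lambda$, their cut value is $\varphi(P)\le r$. For large $\lambda$, they have maximum weight in $\mathcal L$. If such a set of maximum weight has cut value at most $r$, we return it.

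Otherwise, the optimal value, a piecewise linear function of $\lambda$, has a breakpoint $\lambda>0$ with one minimizer of cut value at most $r$ and another of cut value greater than $r$. Fix this $\lambda$, and let $U_1\subseteq U_2$ be the smallest and the largest minimizer. Among minimizers, the cut value grows with the weight. Hence

$$\operatorname{cut}(U_1)\le r<\operatorname{cut}(U_2).$$

Up to a constant, the objective equals $\operatorname{cut}(U)+\lambda w(V\setminus U)$. This is a parametric minimum cut problem with source capacities $\lambda w(v)$. So $\lambda,U_1,U_2$ can be computed in polynomial time (Gallo et al. 1989).

Define

$$\Lambda(U):=\operatorname{cut}(U)-\operatorname{cut}(U_1)-\lambda\big(w(U)-w(U_1)\big),\qquad\tau:=r-\operatorname{cut}(U_1).$$

Then $\Lambda\ge0$ on $\mathcal L$, and $\Lambda(U_1)=\Lambda(U_2)=0$. Every $U'\in\mathcal L$ with $\operatorname{cut}(U')\le r$ therefore satisfies

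$$\lambda\big(w(U')-w(U_1)\big)\le\tau.\tag{2}$$

*Step 2: choosing what to add.* Let $Z:=U_2\setminus U_1$. It is a union of blocks, and all its nodes are free. Put $\mu(v):=\lambda w(v)$ on $Z$ and $\mu(v):=0$ elsewhere. Then $\mu(V)=\operatorname{cut}(U_2)-\operatorname{cut}(U_1)>\tau$. For $v\in Z$, Lemma 7(i) gives

$$0\le\Lambda(U_1\cup C_v)\le\rho-\lambda w(v),$$

so $\mu(v)\le\rho$. Lemma 5 now provides a union $Y$ of at most $q$ pieces with

$$\tau\le\mu(Y)\le\tau+36\rho.\tag{3}$$

Let $X$ be the set of all their anchors. An edge leaving $Y$ leaves one of the pieces. Hence the edges of $\delta(Y)$ with no end in $X$ lie outside $E_a$ and cost at most $2q\rho$ in total.

*Step 3: absorbing the anchors.* By Lemma 7(ii), the set $X\cap Z$ meets at most $4q$ blocks. Pick a node $v$ in each of them, and let $C$ be the union of the sets $C_v$. Each $C_v$ is a union of blocks, so $X\cap Z\subseteq C$. Put $B:=U_1\cup C$. Repeated use of Lemma 7(i), together with $w\ge0$, gives

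$$\Lambda(B)+\lambda w(B\setminus U_1)\le4q\rho,\qquad\Lambda(U_2\cup C)\le4q\rho.\tag{4}$$

*Step 4: interpolation.* The set $Z':=Z\setminus B$ is a union of blocks and avoids $X$. No edge of $E_a$ inside $Z'$ belongs to $\delta(Y)$. So every block in $Z'$ lies entirely inside or entirely outside $Y$. Consequently, both

$$U:=B\cup(Z'\cap Y)\qquad\text{and}\qquad\widetilde U:=B\cup(Z'\setminus Y)$$

belong to $\mathcal L$. Their intersection is $B$ and their union is $U_2\cup C$. The edges between $Z'\cap Y$ and $Z'\setminus Y$ cost at most $2q\rho$. From (1) and $\Lambda(\widetilde U)\ge0$, we obtain

$$\Lambda(U)\le\Lambda(U)+\Lambda(\widetilde U)\le\Lambda(B)+\Lambda(U_2\cup C)+4q\rho.\tag{5}$$

We return $U$. It contains $U_1\cup(Z\cap Y)$, so $\lambda(w(U)-w(U_1))\ge\mu(Y)\ge\tau$. With (2), this proves the claim on the weight. Finally, (3), (4) and (5) give

$$\begin{aligned}\operatorname{cut}(U)&=\operatorname{cut}(U_1)+\lambda w(U\setminus U_1)+\Lambda(U)\\&\le\operatorname{cut}(U_1)+\mu(Y)+\lambda w(B\setminus U_1)+\Lambda(B)+\Lambda(U_2\cup C)+4q\rho\\&\le r+36\rho+12q\rho.\end{aligned}$$

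This proves the claim on the cut value. □

### 3.4 Approximation scheme for Problems 1 and 2

The excess in Lemma 8 equals $(48+72\ln N)\,r/N$. This determines the choice of $N$.

**Algorithm 1:** Planar interdiction

**Input:** An instance of Problem 3 and $\varepsilon\in(0,1]$

**Output:** A node set, or the message "infeasible"

```
choose N with (48 + 72 ln N)/N ≤ ε and set ρ ← r/N
compute the dual shortest-path tree and the offsets of Lemma 1
for every valid guess do
    compute L by minimum cut computations
    compute a candidate U by Lemma 8
return a candidate of maximum weight, or "infeasible" if there is none
```

**Theorem 1** *For every feasible instance of Problem 3, Algorithm 1 returns a set $U$ with $A\subseteq U\subseteq V\setminus S$ and $\operatorname{cut}(U)\le(1+\varepsilon)r$ whose weight is at least the optimal value. Its running time is $n^{\mathcal O(\varepsilon^{-1}\log(2/\varepsilon))}$ times a polynomial in the input length.*

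***Proof*** By Lemma 8, every candidate contains $A$, avoids $S$ and has cut value at most $(1+\varepsilon)r$. By Lemmas 6 and 8, some candidate weighs at least as much as an optimal solution. We can choose $N=\mathcal O(\varepsilon^{-1}\log(2/\varepsilon))$, and each of the $n^{\mathcal O(N)}$ guesses takes polynomial time. □

**Theorem 2** *Fix $\varepsilon\in(0,1]$. On undirected planar networks with any number of facilities, one can compute in polynomial time*

*(i) for Problem 1, a strategy $R$ with $c(R)\le(1+\varepsilon)r$ and $f(R)\ge\max\{f(R')\mid c(R')\le r\}$, and*

*(ii) for Problem 2, a strategy $R$ with $f(R)\ge K$ whose cost is at most $1+\varepsilon$ times the optimum.*

***Proof*** For (i), apply Theorem 1 with $A=\emptyset$ and remove $\delta(U)$.

For (ii), run (i) with accuracy $\varepsilon/3$ for the budget $1/3$ and for the budgets $(1+\varepsilon/3)^j$, $j=0,1,\dots$, up to the first one exceeding $c(E)$. Return the cheapest result with $f(R)\ge K$. If the optimum is 0, the first run reaches the target at integral cost less than 1. Otherwise, some tested budget lies between the optimum and $1+\varepsilon/3$ times the optimum. That run reaches the target, and $(1+\varepsilon/3)^2\le1+\varepsilon$. □

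***Remark 1*** It suffices that $G-S$ is planar. Every edge from a customer to a facility can be replaced by an edge of equal cost to a new pendant facility.

### 3.5 Balanced cuts

We finally drop the facilities and ask for a cheap cut with substantial weight on both sides. Let $W:=w(V)>0$.

**Problem 4**

Input: A planar network $(G,c,w)$ and a number $b\in(0,1/2)$

Task: Find $U\subseteq V$ with $bW\le w(U)\le(1-b)W$ that minimizes $\operatorname{cut}(U)$.

Theorem 1 controls the weight in one direction only. We apply it in both directions within each of a few light pieces, and then switch the pieces one at a time.

**Theorem 3** *For every fixed $b<1/2$, Problem 4 has a polynomial-time approximation scheme. On every feasible instance, the returned set satisfies the balance constraint exactly.*

***Proof*** Let $U^*$ be optimal, let $\varepsilon\in(0,1]$, and put $\gamma:=1-2b$. As in Theorem 2, we try polynomially many budgets $r$. One of them satisfies $\operatorname{cut}(U^*)\le r\le(1+\varepsilon)\operatorname{cut}(U^*)$, or else $\operatorname{cut}(U^*)=0$ and $r=1/6$. Put $N:=\lceil2(6/\gamma+1)/\varepsilon\rceil$ and $\rho:=r/N$. We also try all offsets of Lemma 1, so we may assume that $Q:=\delta(U^*)\cap E_a$ has at most $N$ edges.

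Let $\theta:=\gamma W/6$, and call a node *heavy* if its weight exceeds $\theta$. Apply Lemma 4 repeatedly, with $\mu=w$ on the non-heavy nodes not yet covered and $\mu=0$ elsewhere. Once $\mu(V)<\theta$, finish with the piece $V$. This gives pieces $Y_1,\dots,Y_p$ with $p\le6/\gamma+1$. Let $\Pi$ consist of the heavy nodes and all anchors, and put

$$V_j:=Y_j\setminus(Y_1\cup\dots\cup Y_{j-1}\cup\Pi).$$

The sets $V_j$ partition $V\setminus\Pi$, and $w(V_j)\le6\theta=\gamma W$. An edge between $V_j$ and $V_k$ with $j<k$ belongs to $\delta(Y_j)$ and has no anchor as an end. All such edges together cost at most $2p\rho\le\varepsilon r$.

Along a ring, membership in $U^*$ changes exactly at the edges of $Q$. Hence $A:=U^*\cap\Pi$ is determined by $Q$ and $\mathcal O(1/\gamma)$ bits, one for each heavy node, single anchor node and ring. We try all possibilities and put $S:=\Pi\setminus A$.

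Let $G_j$ be the subgraph induced by $V_j\cup\Pi$, without the edges inside $\Pi$. Let $c_j$ be the cost of the edges of $\delta(U^*)$ in $G_j$. We guess a positive multiple $r_j$ of $\varepsilon r/p$ with $c_j\le r_j\le c_j+\varepsilon r/p$. For fixed $b$ and $\varepsilon$, there are constantly many choices.

Theorem 1, applied to $G_j,A,S,r_j$, gives a set $A\cup U_j^+$ with $U_j^+\subseteq V_j$. Applying it with $A$ and $S$ exchanged and taking the complement gives a set $A\cup U_j^-$ with $U_j^-\subseteq V_j$. Both have cut value at most $(1+\varepsilon)r_j$ in $G_j$, and

$$w(U_j^-)\le w(U^*\cap V_j)\le w(U_j^+).$$

For $i=0,\dots,p$, define

$$H_i:=A\cup U_1^+\cup\dots\cup U_i^+\cup U_{i+1}^-\cup\dots\cup U_p^-.$$

Since $c(E(A,S))+\sum_jc_j\le r$, each of these sets satisfies

$$\operatorname{cut}(H_i)\le c(E(A,S))+(1+\varepsilon)\sum_jr_j+\varepsilon r\le(1+\varepsilon)^2r+\varepsilon r\le(1+4\varepsilon)r.$$

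Moreover, $w(H_0)\le w(U^*)\le w(H_p)$, and consecutive weights differ by at most $\gamma W$. Let $i$ be the first index with $w(H_i)\ge bW$. If $i=0$, then $w(H_i)\le w(U^*)\le(1-b)W$. Otherwise, $w(H_i)<bW+\gamma W=(1-b)W$. So $H_i$ is feasible.

We return the cheapest feasible set found over all trials. If $\operatorname{cut}(U^*)=0$, its cost is an integer of at most $5/6$, hence zero. Otherwise, its cost is at most $(1+4\varepsilon)(1+\varepsilon)\operatorname{cut}(U^*)\le(1+9\varepsilon)\operatorname{cut}(U^*)$. Replacing $\varepsilon$ by $\varepsilon/9$ completes the proof. □

## 4 Conclusion

In an undirected planar network, the least cost of removing edges so that a given customer weight loses all facilities can be approximated to any fixed precision in polynomial time. The number and position of the facilities are unrestricted. The same holds for $b$-balanced cuts with fixed $b<1/2$. Planarity enters only through the construction of the sets $E_a$ and the pieces in Sect. 3.1, so an analogous construction for another graph class would carry the interpolation argument over.

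Three questions are not answered here. The first is whether Problem 1 has a polynomial-time approximation scheme for the disconnected weight when the budget may not be exceeded. The second is whether $\varepsilon$ can be removed from the exponent of $n$, which is currently too large for practical use. The third is whether the results extend to directed networks and to the removal of nodes.
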